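\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{paralist}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\cf}{\mathcal{F}}

\title{The attainable variance rates of adaptive importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive importance sampler produces unbiased estimates
$\hat\mu_1,\hat\mu_2,\dots$ of an integral. The square root rule for pooling them
assumes that $\var(\hat\mu_k)$ behaves like $k^{-y}$ with $0\le y\le1$, and it
acts as if $y=1/2$. We determine which variance patterns are possible, optimizing
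over all samplers. For each nonnegative integrand of smoothness $s$ on $[0,1]^d$
we give an explicit variance rate, a sampler that attains it, and a local minimax
lower bound of the same order. The worst case exponent is $y=s/(s+d)$. We then
characterize the attainable variance sequences, and the exponents that one sampler
can attain when $s$ is unknown. Among the unimprovable choices exactly one keeps
the Monte Carlo rate on all bounded integrands, namely $y=\min\{s/(s+d),1/2\}$.
A sampler that keeps the Monte Carlo rate cannot have $y>1/2$ on any nontrivial
bounded integrand that vanishes on a set of positive measure, and any sampler can
be given that protection at an extra average variance of $O(K^{-1/2})$ over $K$ steps.
\end{abstract}

\section{Introduction}

\cite{owen:zhou:2019} show that weights proportional to $k^{1/2}$ combine the
estimates $\hat\mu_k$ from an adaptive importance sampler with at most $9/8$ times
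the optimal variance, provided that $\var(\hat\mu_k)\propto k^{-y}$ for some
$y\in[0,1]$. They support that assumption by informal arguments. This paper works
out which variances a sampler can have.

The problem is to estimate $\mu=\mu(f)=\int_{[0,1]^d}f(\bsx)\rd\bsx$ for an
integrand with $0\le f\le1$. At step $k$ the sampler chooses a density $q_k$ in
light of the earlier function values, and reports
\begin{align}\label{eq:hatmu}
\hat\mu_k=\frac{f(\bsx_k)}{q_k(\bsx_k)},\quad\text{for $\bsx_k\sim q_k$}.
\end{align}
We place no restriction on how $q_k$ is chosen.

Each point has two jobs. It gives an estimate of $\mu$, and it gives information
about $f$. The two conflict where $f$ is small. A low variance $q_k$ must nearly
avoid such a region, and then the sampler learns little about it. That conflict
sets the rates, and it leads to three conclusions:
\begin{compactenum}[\quad\bf1)]
\item the best rate near a smooth integrand is an explicit functional of its
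small values, and the worst case exponents fill out the interval $0<y<1$,
\item the attainable variance sequences are those in which each variance is paid
for by the sum of the earlier ones, and
\item the exponent $y=1/2$ is the exact limit for samplers that do not risk
losing the Monte Carlo rate.
\end{compactenum}
The value $1/2$ was proposed as the midpoint between a pessimistic and an
optimistic model. The third point gives it a meaning of its own.

Section~\ref{sec:known} reviews earlier work and Section~\ref{sec:nota} sets out
notation. Section~\ref{sec:local} finds the rate at each integrand.
Section~\ref{sec:patterns} characterizes the attainable variance sequences and
gives the best accuracy of the pooled estimate. Section~\ref{sec:unknown} treats
unknown smoothness. Section~\ref{sec:law} proves the square root law, which
needs no smoothness and covers rare events. Section~\ref{sec:conc} discusses the
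scope of the results.

\section{Known convergence rates}\label{sec:known}

\cite{zhan:1996} samples from a kernel estimate of $f/\mu$. Under conditions
involving two derivatives, he obtains a mean squared error of $O(K^{-1-y})$ from
$K$ evaluations, with $y=4/(d+4)$. Kernel proposals are studied further by
\cite{dely:port:2021}, \cite{bian:etal:2024} and \cite{aeck:etal:2026}. Those
papers analyze particular constructions. At the other extreme, \cite{bakh:1959}
shows that the best mean squared error of an arbitrary randomized method, for
smoothness $s$, is of order $K^{-1-2s/d}$. We will see that fixed linear
combinations of~\eqref{eq:hatmu} cannot reach that rate when $f$ may vanish.

The closest minimax result we know is for adaptive rejection sampling.
\cite{achd:etal:2019} find the optimal number of rejections, up to logarithms,
for H\"older densities with $s\le1$ that are bounded away from zero.
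The sampler in Section~\ref{sec:local} uses an upper envelope of $f$, an idea
from that literature going back to \cite{gilk:wild:1992}.

\cite{lu:etal:2018} point out that adaptive importance sampling has to balance
exploration against exploitation, and they bound the regret of a partition based
sampler. Our lower bounds use the change of measure idea of \cite{lai:robb:1985}
together with Assouad's method \citep{tsyb:2009}. For continuum armed bandits,
\cite{loca:carp:2018} show that unknown smoothness has a cost, and
\cite{hadi:2019} describes the admissible rates by a one parameter family.
Theorem~\ref{thm:unknown} follows that formulation. Here, unlike in the bandit
problem, there is a whole range of smoothness over which adaptation is free.

Bounding $q$ from below is the defensive sampling of \cite{hest:1995}. See also
\cite{owen:zhou:2000}. \cite{dely:port:2021} let the defensive fraction decrease
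with $k$. Section~\ref{sec:law} determines how much defense is necessary.

\section{Notation}\label{sec:nota}

We write $|A|$ for the volume of $A$ and $q(A)=\int_Aq$. Let $\cf_0$ be the set of
measurable functions from $[0,1]^d$ to $[0,1]$. For $s>0$ let
$\ell=\lceil s\rceil-1$, and let $\|f\|_s$ be the largest among the sup norms of
the derivatives of $f$ of orders $0$ through $\ell$ and the H\"older constants,
with exponent $s-\ell$, of those of order $\ell$. For $R>0$ put
$\cf_s(R)=\{f\in\cf_0:\|f\|_s\le R\}$ and $\cf_0(R)=\cf_0$. Throughout,
$$\gamma=s/d.$$
Positive constants $c$ and $C$ may change from line to line. They depend only on
$s$, $d$ and $R$ unless we say otherwise.

A sampler is any measurable rule for choosing $q_k$ from the earlier pairs
$(\bsx_j,f(\bsx_j))$ and auxiliary random numbers. When $q_k$ is a mixture, the
sampler may record which component produced $\bsx_k$. A method that takes $n$
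points per stage is a sampler that repeats each density $n$ times, so our lower
bounds cover it. Define
$$
\sigma_A^2(f,q)=\int_A\frac{(f-\mu q)^2}{q},\quad\text{and}\quad
\sigma^2(f,q)=\sigma^2_{[0,1]^d}(f,q)=\int\frac{f^2}q-\mu^2,
$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. A density that would bias
\eqref{eq:hatmu} thus has $\sigma^2=\infty$. Let
$$
v_k(f)=\e_f\bigl(\sigma^2(f,q_k)\bigr),\quad\text{and}\quad
V_K(f)=\sum_{k=1}^Kv_k(f).
$$
When these are finite the $\hat\mu_k$ are unbiased and uncorrelated with variances
$v_k(f)$. For fixed weights summing to one, $\hat\mu=\sum_k\omega_k\hat\mu_k$ then
has variance $\sum_k\omega_k^2v_k(f)$. This equals $V_K/K^2$ for equal weights, and
it is at most $(9/4)V_K/K^2$ for the square root rule.

A sampler \emph{has rate $y$} on a class $\cf$ if
$\sup_{f\in\cf}V_K(f)=O(K^{1-y})$. For $y<1$ this follows from
$\sup_{f\in\cf}v_k(f)=O(k^{-y})$.

All of the lower bounds use one coupling. If two integrands agree outside a set
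$A$, we run the sampler on both with the same random numbers. The first step $T$
at which $\bsx_T\in A$ is the same in both runs, and so are $q_1,\dots,q_T$.

\begin{proposition}\label{prop:basic}
Let $f,\hat f\in\cf_0$, let $q$ and $g$ be densities, let $U\ge0$ be integrable,
and let $t\ge0$ and $0<\lambda\le1$. Then
\begin{align}
\sigma_A^2(f,q)&\ge\frac{\bigl(\int_Af-\mu q(A)\bigr)^2}{q(A)}
\ge\mu^2q(A)-2\mu\int_Af,\label{eq:low}\\
\sigma^2(f,q)&\le(1+t)\sigma^2(f,g)+t\mu^2,\quad\text{if $q\ge g/(1+t)$},\label{eq:mix}\\
\sigma^2(f,q)&\le\int U\times\int\frac{(f-U)^2}U,\quad\text{if $q\propto U$},\label{eq:env}\\
\sigma^2(f,q)&\le4\lambda+4\|f-\hat f\|_2^2/\lambda,\quad\text{if $q\propto\hat f+\lambda$},\label{eq:plug}
\end{align}
where $\|f-\hat f\|_2^2=\int(f-\hat f)^2$.
\end{proposition}
\begin{proof}
Equation~\eqref{eq:low} is Cauchy--Schwarz, and~\eqref{eq:mix} follows from
$\int f^2/q\le(1+t)\int f^2/g$. The integral $\int(f-zq)^2/q$ is smallest at $z=\mu$,
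and taking $z=\int U$ gives~\eqref{eq:env}. For~\eqref{eq:plug} take
$U=\hat f+\lambda$, so that $\lambda\le U\le2$ and
$(f-U)^2\le2(f-\hat f)^2+2\lambda^2$.
\end{proof}

By~\eqref{eq:low}, $\Pr_f(f(\bsx_k)=0)\le v_k(f)/\mu^2$. In other words, each
expected visit to the zero set of $f$ costs at least $\mu^2$ in variance.

\section{Rate at a given integrand}\label{sec:local}

Fix $s>0$ and $f\in\cf_s(R)$. For a dyadic cube $Q\subset[0,1]^d$ let
$$W(Q)=\int_Qf+|Q|^{1+\gamma}.$$
This is the mass of $f$ in $Q$ plus, up to a constant, the mass of a smooth bump
that could be hidden there. Let $Q_k(\bsx)$ be the largest dyadic cube containing
$\bsx$ with $W(Q)\le1/k$. These cubes form a finite partition of the kind used
by \cite{birm:solo:1967}. Define
\begin{align}\label{eq:phi}
\epsilon_k(\bsx)=|Q_k(\bsx)|^\gamma,\quad\text{and}\quad
\Phi_k(f)=\int\frac{\epsilon_k(\bsx)^2}{f(\bsx)+\epsilon_k(\bsx)}\rd\bsx.
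\end{align}
The \emph{envelope sampler} takes $q_k\propto U_k$, where
$$
U_k(\bsx)=\sup\bigl\{g(\bsx): g\in\cf_s(R),\ g(\bsx_j)=f(\bsx_j)\text{ for all }j<k\bigr\}.
$$
It has no bandwidth and no exploration schedule. For $s\le1\le R$ it uses
$U_k(\bsx)=\min\{1,\min_{j<k}(f(\bsx_j)+R\|\bsx-\bsx_j\|^s)\}$.

\begin{theorem}\label{thm:local}
For every $f\in\cf_s(R)$ and $k\ge1$, the envelope sampler has
\begin{align}\label{eq:localup}
v_k(f)\le C\Phi_k(f).
\end{align}
Conversely, suppose that $2f\in\cf_s(R)$ and $\mu(f)>0$. Then for every sampler and
every $K\ge1$ there is a $g\in\cf_s(R)$ with $f\le g\le f+\epsilon_K$ and
\begin{align}\label{eq:locallow}
\frac1K\sum_{k=1}^Kv_k(g)\ge c\,\Phi_K(f),
\end{align}
where $c$ depends only on $s$, $d$, $R$ and $\mu(f)$.
\end{theorem}

If $g\ge f$ then $\Phi_k(g)\le\Phi_k(f)$. So for $f$ as in the converse and any
$y<1$, rate $y$ is attainable on $\{g\in\cf_s(R):g\ge f\}$ if and only if
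$\Phi_K(f)=O(K^{-y})$. The envelope sampler attains it without being told $f$.

We always have $\Phi_k\le\sup\epsilon_k\le k^{-s/(s+d)}$, and this is the order
of $\Phi_k$ when $f$ vanishes on an open set. The minimax exponent on $\cf_s(R)$
is therefore
$$y=\frac s{s+d}.$$
It takes every value in $(0,1)$, and no amount of smoothness brings it to $1$.
If instead $f$ is bounded away from zero, then $\Phi_k\asymp k^{-2s/d}$, and
averaging the last half of the $\hat\mu_k$ attains Bakhvalov's rate. For $s=2$ these
two exponents lie on either side of Zhang's. Intermediate cases also occur. If $f$
is proportional to the $\beta$'th power of the first coordinate, with
$\beta\ge\max(s,1)$, then $W(Q)\asymp|Q|(f(\bsx)+|Q|^\gamma)$ for $\bsx\in Q$,
and~\eqref{eq:phi} gives $y=(1+1/\beta)s/(s+d)$.

The proof uses two lemmas. We write $aQ$ for the cube concentric with $Q$ and
$a$ times as wide. Suprema and integrals over it are restricted to $[0,1]^d$.

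\begin{lemma}\label{lem:poly}
There are a power of two $J\ge2$ and a constant $C_0\ge1$ with the following
properties. Divide a dyadic cube $Q$ into $J^d$ congruent subcubes, and let
$\|g\|_s\le2R$. If $g$ has a zero in every subcube, then
\begin{align}\label{eq:zeros}
\sup_Q|g|\le C_0|Q|^\gamma.
\end{align}
If $g\ge0$, then for every subcube $Q'$,
\begin{align}\label{eq:harnack}
\sup_{7Q}g\le C_0\Bigl(\frac1{|Q|}\int_{Q'}g+|Q|^\gamma\Bigr).
\end{align}
\end{lemma}
\begin{proof}
On $7Q\cap[0,1]^d$ the function $g$ is within $C|Q|^\gamma$ of a Taylor polynomial $P$ of
degree at most $\ell$. Rescale $Q$ to the unit cube, where all norms on such
polynomials are equivalent. The gradient of $P$ is then bounded by a multiple of
$\sup_Q|P|$, so for large enough $J$ the oscillation of $P$ on each subcube is at
most $\sup_Q|P|/2$. If $g$ has a zero in every subcube, then
$\sup_Q|P|\le C|Q|^\gamma+\sup_Q|P|/2$, which gives~\eqref{eq:zeros}. With $J$ now
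fixed, equivalence of norms gives $\sup_{7Q}|P|\le C|Q|^{-1}\int_{Q'}|P|$, and
\eqref{eq:harnack} follows.
\end{proof}

Applying~\eqref{eq:harnack} to $f$ shows that there is a constant $c_1\in(0,1)$ for which
\begin{align}\label{eq:doubling}
|Q|\sup_{7Q}f\le CW(Q),\quad\text{and}\quad
c_1W(Q)\le W(Q')\le(1-c_1)W(Q)
\end{align}
for each dyadic child $Q'$ of $Q$. The last inequality follows from the one before
it, applied to a sibling of $Q'$, because the values of $W$ on the children sum to
at most $W(Q)$.

\begin{lemma}\label{lem:gap}
For the envelope sampler and $f\in\cf_s(R)$, the gap $\Delta_k=U_k-f\ge0$ satisfies
$\e(\Delta_k(\bsx)^2)\le C\epsilon_k(\bsx)^2$ for all $\bsx$ and $k$.
\end{lemma}
\begin{proof}
Fix a dyadic cube $Q$ containing $\bsx$, and let $E_j$ be the event that
$\Delta_j(\bsx)>2C_0|Q|^\gamma$. It is determined before $\bsx_j$ is drawn, and
$E_k\subset E_j$ for $j\le k$. On $E_j$ some $g\in\cf_s(R)$ agrees with $f$ at
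$\bsx_1,\dots,\bsx_{j-1}$ and has $g(\bsx)>f(\bsx)+2C_0|Q|^\gamma$. Then $G=f+g$
satisfies $0\le G\le2U_j$, and $\sup_QG$ is at least $2C_0|Q|^\gamma$ and also at least
$W(Q)/(2|Q|)$. Since $\int U_j\le1$, equation~\eqref{eq:harnack} gives, for each of
the $J^d$ subcubes $Q'$,
$$
q_j(Q')\ge\frac12\int_{Q'}G\ge\frac{|Q|\sup_QG}{4C_0}\ge\frac{W(Q)}{8C_0}.
$$
On $E_k$, equation~\eqref{eq:zeros} applied to $g-f$ shows that some subcube
contains none of $\bsx_1,\dots,\bsx_{k-1}$. Therefore
$$
\Pr(E_k)\le J^d\exp\bigl(-(k-1)W(Q)/(8C_0)\bigr).
$$

Now let $k\ge2$ and take $Q$ to be the $i$'th ancestor of $Q_k(\bsx)$, for $i\ge1$.
It has $|Q|^\gamma=2^{is}\epsilon_k(\bsx)$, and $W(Q)\ge(1-c_1)^{1-i}/k$
by~\eqref{eq:doubling}. Thus
$$
\Pr\bigl(\Delta_k(\bsx)>2C_02^{is}\epsilon_k(\bsx)\bigr)\le J^d\exp\bigl(-c(1-c_1)^{-i}\bigr).
$$
If there is no such ancestor then this probability is zero, because $\Delta_k\le1$.
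The bounds remain summable in $i$ after multiplication by $4^{is}$, which proves
the lemma for $k\ge2$. For $k=1$ it holds because $W(Q)\le2|Q|$ makes
$\epsilon_1\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Considering the cases $\Delta_k\le\epsilon_k$ and $\Delta_k>\epsilon_k$ separately,
$$
\frac{\Delta_k^2}{f+\Delta_k}\le\Bigl(1+\frac{\Delta_k^2}{\epsilon_k^2}\Bigr)
\frac{\epsilon_k^2}{f+\epsilon_k}.
$$
Equation~\eqref{eq:localup} now follows from~\eqref{eq:env} and Lemma~\ref{lem:gap}.

For the converse write $\mu=\mu(f)$ and put $L=\Lambda K$, where the integer
$\Lambda\ge2$ will be large compared to $1/\mu$. By~\eqref{eq:doubling},
$Q_L(\bsx)$ lies at most $C\log(\Lambda)$ generations below $Q_K(\bsx)$. Hence
$\Phi_L\ge c_\Lambda\Phi_K$, and it is enough to prove~\eqref{eq:locallow} with $\Phi_L$
on the right.

Every cube in the partition $\{Q_L(\bsx)\}$ has $c_1/L\le W\le1/L$. Suppose that two
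of them, $Q$ and $Q'$, have $3Q\cap3Q'\ne\varnothing$, with $Q'$ being $j\ge0$
generations smaller. The $j$'th ancestor of $Q'$ lies in $7Q$. By
\eqref{eq:doubling} its value of $W$ is at most $C/L$ and at least
$(1-c_1)^{-j}c_1/L$, so $j\le C$. It follows that each tripled cube meets a bounded
number of others. Coloring the cubes with a bounded number of colors and keeping the
best color, we get cubes $Q^1,\dots,Q^M$ with disjoint triples and
$$
\sum_{i=1}^Mw_i\ge c\,\Phi_L,\quad\text{where}\quad
w_i=\int_{Q^i}\frac{\epsilon_L^2}{f+\epsilon_L}\le|Q^i|^{1+\gamma}\le\frac1K.
$$

Let $\phi_i$ be rescaled copies of one infinitely differentiable nonnegative bump,
supported in $2Q^i$ and equal on $Q^i$ to their maximum $\eta|Q^i|^\gamma$. For
$\xi\in\{0,1\}^M$ put $g_\xi=f+\sum_i\xi_i\phi_i$. Then $\|g_\xi-f\|_s\le C\eta$.
Neighboring cubes have comparable sizes, so for a small enough constant
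$\eta\le1/2$ we have $g_\xi\in\cf_s(R)$ and
$f\le g_\xi\le f+\epsilon_L\le f+\epsilon_K$. Let $A_i=3Q^i\cap[0,1]^d$ and
$V^i(g)=\sum_{k\le K}\e_g(\sigma^2_{A_i}(g,q_k))$, so that $V_K\ge\sum_iV^i$.

Fix $i$ and a vector $\xi$ with $\xi_i=0$. Let $g=g_\xi$ and $g'=g+\phi_i$, with
integrals $\nu$ and $\nu'$ in $[\mu,1]$. We claim that
\begin{align}\label{eq:pair}
V^i(g)+V^i(g')\ge\mu^2\eta^2Kw_i/64.
\end{align}
Let $T$ be the time of the first visit to $A_i$. If $\Pr(T\le K)\ge1/2$, then
$\sum_{k\le K}\e_g(q_k(A_i))\ge1/2$. Also $\int_{A_i}g=\int_{A_i}f\le C/L$ by
\eqref{eq:doubling}. For large enough $\Lambda$, equation~\eqref{eq:low} gives
$V^i(g)\ge\nu(\nu/2-2C/\Lambda)\ge\mu^2/4$, and~\eqref{eq:pair} holds.

Otherwise, with probability at least $1/2$ the two runs use the same
$q_1,\dots,q_K$. On $Q^i$ write $\epsilon=|Q^i|^\gamma$, $z=f/\nu$ and
$z'=(f+\eta\epsilon)/\nu'$. There
$$
(\nu'-\nu)f\le2^d\eta\epsilon|Q^i|\sup_{Q^i}f\le C\eta\epsilon/L\le\eta\epsilon\nu/2
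$$
for large enough $\Lambda$, so $z'-z\ge\eta\epsilon/(2\nu')$. Because
$(z-q)^2/q\ge(\sqrt z-\sqrt q)^2$, any density $q$ satisfies
\begin{align*}
\frac{(g-\nu q)^2}q+\frac{(g'-\nu'q)^2}q
&\ge\frac{\mu^2}2\bigl(\sqrt{z'}-\sqrt z\bigr)^2\\
&\ge\frac{\mu^2(z'-z)^2}{8z'}
\ge\frac{\mu^2\eta^2}{32}\frac{\epsilon^2}{f+\epsilon}
\end{align*}
on $Q^i$. Integrating, and summing over $k$, gives~\eqref{eq:pair} again.

Averaging~\eqref{eq:pair} over $\xi$ and summing over $i$ shows that the mean of
$V_K(g_\xi)$ is at least $\mu^2\eta^2K\sum_iw_i/128$. Some $g_\xi$ therefore
satisfies~\eqref{eq:locallow}.
\end{proof}

\section{Attainable variance patterns}\label{sec:patterns}

A sampler need not improve at a steady pace. It can accept large variances early
in order to have smaller ones later. The next theorem describes all such exchanges.

\begin{theorem}\label{thm:patterns}
Let $s>0$, and let $u_1,u_2,\dots$ be any sequence in $(0,1]$. There is a sampler
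with $\sup_{f\in\cf_s(R)}v_k(f)\le Bu_k$ for some $B<\infty$ and all $k$ if and only if
\begin{align}\label{eq:patterns}
\inf_{k\ge1}\,u_k\Bigl(1+\sum_{j<k}u_j\Bigr)^{s/d}>0.
\end{align}
\end{theorem}

In the worst case, then, the effective sample size for learning $f$ is the total
variance incurred so far, which can be far smaller than $k$.

For the lower bound we use a standard family. Let $f_0$ be infinitely
differentiable, with $0\le f_0\le1/2$, integral $\mu_0>0$ and $\|f_0\|_s\le R/2$, and
let it vanish on $[0,1/2]^d$. For each $M\ge1$ that cube contains disjoint cubes
$A_1,\dots,A_M$ of equal volume, of order $1/M$. They support smooth bumps
$\phi_i\ge0$ with
\begin{align}\label{eq:family}
\int\phi_i=a=cM^{-1-\gamma},\quad\text{and}\quad
f_\xi=f_0+\sum_{i=1}^M\xi_i\phi_i\in\cf_s(R)
\end{align}
for all $\xi\in\{0,1\}^M$. The same construction works for $s=0$, with no
condition on the norm of $f_0$.

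\begin{lemma}\label{lem:many}
For any sampler, let $\bar v_k$ be the average of $v_k(f_\xi)$ over $\xi$. If
$\sum_{j<k}\min(1,2\bar v_j/\mu_0^2)\le M/2$, then $\bar v_k\ge\mu_0^2Ma/8$.
\end{lemma}
\begin{proof}
Take $\xi$ uniformly at random, and let $T_i$ be the time of the first visit to $A_i$.
By the coupling, $T_i$ is independent of $\xi_i$. Hence
$$
\sum_i\Pr(T_i=j)=2\sum_i\Pr(T_i=j,\,\xi_i=0)\le2\Pr(f_\xi(\bsx_j)=0)\le2\bar v_j/\mu_0^2.
$$
The left side is also at most $1$, and so $\sum_i\Pr(T_i\ge k)\ge M/2$.

When $T_i\ge k$, the density $q_k$ is the same for both values of $\xi_i$.
If $q_k(A_i)\ge a/2$, then~\eqref{eq:low} gives $\sigma^2_{A_i}\ge\mu_0^2a/2$ for
$\xi_i=0$. If $q_k(A_i)<a/2$, then it gives $\sigma^2_{A_i}\ge a/2$ for $\xi_i=1$.
Thus $A_i$ contributes at least $\Pr(T_i\ge k)\mu_0^2a/4$ to $\bar v_k$.
\end{proof}

For the upper bound we need a classical approximation result, arranged so that the
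points are drawn from densities.

\begin{proposition}\label{prop:approx}
For each $m\ge1$ there are densities $\pi_1,\dots,\pi_m$ and a rule that computes
$\hat f_m\in\cf_0$ from the values of $f$ at one draw from each, such that
$\sup|f-\hat f_m|\le Cm^{-\gamma}$ with probability one for all $s\ge0$ and
$f\in\cf_s(R)$. The densities and the rule do not depend on $s$ or $R$.
\end{proposition}
\begin{proof}
Substituting $(1+\cos t_j)/2$ for the $j$'th coordinate turns $f$ into a periodic
function with H\"older norm at most $C$. By Jackson's theorem \citep{tima:1963},
that function is uniformly within $Cn^{-s}$ of a trigonometric polynomial of degree
$n$ in each variable. The de la Vall\'ee Poussin kernel is twice the Fej\'er kernel of
degree $2n-1$ minus the one of degree $n-1$. Discrete convolution with it over $3n$
equispaced nodes in each variable reproduces those polynomials, and has sup norm at
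most $3^d$. Its error is therefore at most $Cn^{-s}$.

Take $n=\lfloor m^{1/d}/3\rfloor$, or put $\hat f_m=0$ if this is zero. Let $\pi_i$ be
uniform on the points of $[0,1]^d$ within $2^{-m}$ of the $i$'th node, and ignore any
surplus draws. Using these points in place of the nodes adds at most
$C2^{-m\min(s,1)}$ to the error. Finally, truncate the result to $[0,1]$, which also
settles the case $s=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:patterns}]
Suppose that $v_j\le Bu_j$ on $\cf_s(R)$ for all $j$. Lemma~\ref{lem:many} with
$M=\lceil1+4B\mu_0^{-2}\sum_{j<k}u_j\rceil$ gives $Bu_k\ge cM^{-\gamma}$, which implies
\eqref{eq:patterns}.

For the other direction, carry out Proposition~\ref{prop:approx} for
$m=1,2,4,\dots$ in turn. At step $k$ let $\pi$ be the next density that it calls for.
Let $g\propto\hat f_m+m^{-\gamma}$ for the last completed $m$, with $g=1$ at first. Take
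$q_k=(g+u_k\pi)/(1+u_k)$, and use $\bsx_k$ in the approximation when it came from $\pi$.

The number $N_k$ of such points before step $k$ is a sum of independent Bernoulli
variables, with $\e(N_k)\ge\sum_{j<k}u_j/2$. If $N_k\ge1$, the last completed $m$
exceeds $(N_k+1)/4$. By~\eqref{eq:mix} and~\eqref{eq:plug},
$v_k(f)\le u_k+C\e((1+N_k)^{-\gamma})$. Chernoff's bound
$\Pr(N_k\le\e(N_k)/2)\le\exp(-\e(N_k)/8)$ then yields
\begin{align}\label{eq:patternup}
v_k(f)\le u_k+C\Bigl(1+\sum_{j<k}u_j\Bigr)^{-\gamma}
\end{align}
on $\cf_s(R)$. Under~\eqref{eq:patterns} this is at most a constant times $u_k$.
\end{proof}

When the variances follow a given power law with $0\le y\le1$, the choice between
equal weights and the square root rule affects only a constant. When the sampler is
designed to suit the weights, that choice affects the rate.

\begin{corollary}\label{cor:pooled}
Let $s>0$ and $\omega_k\propto k^x$ for a fixed $x\ge0$. The infimum over samplers of
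$\sup_{f\in\cf_s(R)}\sum_{k\le K}\omega_k^2v_k(f)$ is of order $K^{-1-y}$, where
$$\frac1y=\frac ds+\frac1{2x+1}.$$
The infimum over samplers and all fixed weights is of order $K^{-1-s/d}$.
\end{corollary}
\begin{proof}
Let $\alpha=2x+1$ and $m=\lceil K^{\alpha/(\alpha+\gamma)}\rceil$, and allow constants to
depend on $x$. Then $\omega_k^2\asymp k^{\alpha-1}K^{-\alpha-1}$ and
$m^{-\gamma}\asymp(m/K)^\alpha\asymp K^{-y}$. The upper bound follows
from~\eqref{eq:patternup} with $u_k=1$ for $k\le m$ and $u_k=m^{-\gamma}$ afterwards.

For the lower bound take $M=4m$. If $\sum_{m<j\le K}2\bar v_j/\mu_0^2>m$, then
$\sum_k\omega_k^2\bar v_k\ge cm^\alpha K^{-\alpha-1}$. Otherwise Lemma~\ref{lem:many} gives
$\bar v_k\ge cm^{-\gamma}$ for all $k\le K$, and we use $\sum_k\omega_k^2\ge1/K$.

For general weights, Lemma~\ref{lem:many} with $M=2K$ gives $\bar v_k\ge cK^{-\gamma}$
for all $k\le K$. To attain the resulting bound, use the same $u_k$ with
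$m=\lfloor K/2\rfloor$ and average only the estimates after step $m$.
\end{proof}

\section{Unknown smoothness}\label{sec:unknown}

The samplers above use the value of $s$. Call a function
$y:[0,\infty)\to[-\infty,\infty)$ \emph{attainable} if a single sampler has rate
$y(s)$ on $\cf_s(R)$ for all $s$ and $R$. The value $-\infty$ imposes no requirement.
For $1/2\le\theta<1$, let
\begin{align}\label{eq:ytheta}
y_\theta(s)=\min\Bigl\{\frac s{s+d},\ \theta,\ 2(1-\theta)\Bigl(1+\frac sd\Bigr)-1\Bigr\}.
\end{align}

\begin{theorem}\label{thm:unknown}
A function $y$ is attainable if and only if $y\le y_\theta$ for some
$\theta\in[1/2,1)$. For each such $\theta$, one sampler has
$v_k(f)\le Ck^{-y_\theta(s)}$ for all $k\ge1$, $s\ge0$, $R>0$ and $f\in\cf_s(R)$.
\end{theorem}

No $y_\theta$ dominates another, because $y_\theta(0)=1-2\theta$ while
$y_\theta(s)=\theta$ for large $s$. Every $\theta>1/2$ makes the worst case variance
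on rough integrands grow with $k$. The only member of the family that never has a
worse rate than plain Monte Carlo is
$$y_{1/2}(s)=\min\Bigl\{\frac s{s+d},\frac12\Bigr\}.$$
In particular, one sampler can have the minimax rate for all $s\in[0,s^*]$ exactly
when $s^*\le d$.

The third term in~\eqref{eq:ytheta} comes from a single bump that the sampler has
not yet found.

\begin{lemma}\label{lem:one}
Let $A_1,\dots,A_M$ be disjoint sets. Let $f,f_1,\dots,f_M\in\cf_0$, where $f_i=f$
outside $A_i$ and $\int_{A_i}f_i=a>0$. Put $\delta_k=\Pr_f(\bsx_k\in\cup_iA_i)$, and
suppose that $\sum_{k\le K}\delta_k\le M/2$. Then for $k\le K$,
\begin{align}\label{eq:one}
\frac1M\sum_{i=1}^Mv_k(f_i)\ge\frac{a^2M}{4\delta_k}-2a,
\end{align}
and $\max_iV_K(f_i)\ge(aK)^2/2-2aK$.
\end{lemma}
\begin{proof}
Equation~\eqref{eq:low} gives $\sigma^2(f_i,q)\ge a^2/q(A_i)-2a$. Let $T_i$ be the time of
the first visit to $A_i$. By the coupling,
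$v_k(f_i)\ge a^2\e_f(1_{T_i\ge k}/q_k(A_i))-2a$. Next, by Cauchy--Schwarz,
$$
\delta_k\sum_i\e_f\Bigl(\frac{1_{T_i\ge k}}{q_k(A_i)}\Bigr)
\ge\Bigl(\sum_i{\Pr}_f(T_i\ge k)\Bigr)^2\ge\frac{M^2}4.
$$
This proves~\eqref{eq:one}, both sides being infinite if $\delta_k=0$. The last claim
follows from $\sum_{k\le K}1/\delta_k\ge2K^2/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Suppose that $y$ is attainable. We use one function $f_0$ in~\eqref{eq:family} for
every $s$, taking $R$ large enough each time. In this half of the proof, constants
may depend on the sampler and on the rate $t$ under consideration.

If the sampler has rate $t\le1$ on $\cf_s(R)$, then Lemma~\ref{lem:many} applies for
all $k\le K$ with $M=\lceil CK^{1-t}\rceil$. Summing over $k$ gives
$K^{1-t}\ge cK^{1-\gamma(1-t)}$, so $t\le\gamma/(1+\gamma)$. Hence $y(s)\le s/(s+d)$.

Let $\theta=\sup_sy(s)\le1$. If $\theta\le1/2$ then $y\le y_{1/2}$. Otherwise take
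any $t\in(0,\theta)$. Because $f_0$ has every degree of smoothness,
$V_K(f_0)\le CK^{1-t}$. The expected number of visits to the zero set of $f_0$ is then at
most $CK^{1-t}$ as well. For any $s$ we may therefore apply Lemma~\ref{lem:one} with
$f=f_0$, $f_i=f_0+\phi_i$ and $M\asymp K^{1-t}$. Here
$aK\asymp K^{1-(1-t)(1+\gamma)}$. If $(1-t)(1+\gamma)<1$ then $aK\to\infty$, and the
lemma gives
$$y(s)\le2(1-t)(1+\gamma)-1.$$
If $(1-t)(1+\gamma)\ge1$ this inequality holds because $y(s)<1$. Now let
$t\uparrow\theta$. The value $\theta=1$ would force $y\le-1$ everywhere, a
contradiction. So $\theta<1$ and $y\le y_\theta$.

\smallskip
It remains to construct the sampler. Use $q_k=1$ for $k<32$, and divide the other
steps into epochs $L\le k<2L$ for $L=32,64,\dots$. Epoch $L$ has a working density
$g_L$, with $g_{32}=1$, and it contains a pilot study that produces $g_{2L}$.

Let $m_0\ge1$ be the smallest power of two that is at least $L^{1-\theta}/32$. For
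$m=m_0,2m_0,\dots$ the pilot computes $\hat f_m$ from Proposition~\ref{prop:approx}.
It then estimates $r_m^2=\int(f-\hat f_m)^2$ by the average $\hat r_m^2$ over $m$ new
uniform points. It stops at the first $m$ with $\hat r_m\le\lambda_m\equiv32m/L$, and
returns $g_{2L}\propto\hat f_m+\lambda_m$.

The pilot stops by $m=L/32$, so $\lambda_m\le1$ and it needs at most $4m\le L/8$ draws.
Let $f\in\cf_s(R)$. If the final $m$ exceeds $m_0$, then
$\lambda_{m/2}<\hat r_{m/2}\le Cm^{-\gamma}$. In all cases the final $m$ is at most
$$\bar m=C\bigl(L^{1-\theta}+L^{1/(1+\gamma)}\bigr).$$
At the final $m$, either $r_m^2\le2\lambda_m^2$ or $\hat r_m^2<r_m^2/2$. Given $\hat f_m$,
the variance of $\hat r_m^2$ is at most $Cm^{-1-2\gamma}r_m^2$. Chebyshev's inequality
then gives $\e(r_m^21_{\hat r_m^2<r_m^2/2})\le Cm^{-1-2\gamma}$ for each fixed $m$.
By~\eqref{eq:plug}, a pilot that runs to completion has
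\begin{align}\label{eq:pilot}
\e(\sigma^2(f,g_{2L}))\le C\frac{\bar m}L+C\sum_{m=m_0,2m_0,\dots}\frac{m^{-1-2\gamma}}{\lambda_m}
\le C\frac{\bar m}L+CLm_0^{-2-2\gamma}.
\end{align}
The right side is at most $CL^{-y_\theta(s)}$.

Start the pilot at a uniformly chosen step in the first half of the epoch. While it
runs, take $q_k=(1+\pi)/2$ where $\pi$ is the next density that it calls for, and give
it the points that come from $\pi$. These steps have $\sigma^2\le2$. All other steps
use $q_k=g_L$. If the pilot is unfinished after $L/2$ steps, abandon it and put
$g_{2L}=1$. By Chebyshev's inequality this has probability at most $8/L$, which adds at
most $2/L$ to~\eqref{eq:pilot}.

The duration of the pilot is independent of its starting time and has mean at most
$8\bar m$. So a given step falls within the pilot with probability at most
$16\bar m/L$. Therefore
$v_k(f)\le32\bar m/L+\e(\sigma^2(f,g_L))\le Ck^{-y_\theta(s)}$ for $L\le k<2L$.
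\end{proof}

\section{Square root law}\label{sec:law}

The threshold $1/2$ does not depend on smoothness classes. It applies to each
integrand separately, even one that the sampler was built for. This section uses no
geometry, so it also covers $\int fp$ for any density $p$, on replacing volume by
probability under $p$ and $q$ by $q/p$. For $f\in\cf_0$ with integral $\mu$, let
$$\Psi_f(\lambda)=\mu^2\lambda\,\bigl|\{f\le\lambda\mu\}\bigr|.$$

\begin{theorem}\label{thm:law}
Let $K\ge1$ and $0<\lambda\le1/24$. Suppose that some estimator, of any form, computed
from the first $K$ steps of a sampler has root mean squared error at most
$1/(24\lambda K)$ on all of $\cf_0$. Then for every $f\in\cf_0$,
\begin{align}\label{eq:lawlow}
V_K(f)\ge2K\Psi_f(\lambda)-\mu^2/2.
\end{align}
Conversely, any sampler whatever can be modified so that its new total variance
$\widetilde V_K$ satisfies, for every $f\in\cf_0$,
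\begin{align}\label{eq:lawup}
\widetilde V_K(f)\le\min\bigl\{5V_K(f)+K\Psi_f(\lambda),\ 5K+9/\lambda^2\bigr\}.
\end{align}
\end{theorem}

For $\lambda\le K^{-1/2}$, the equally weighted average from the modified sampler has
root mean squared error at most $4/(\lambda K)$ on $\cf_0$. Modifying the sampler
$q_k=f/\mu$ then shows that~\eqref{eq:lawlow} is sharp at every $f$, apart from
numerical factors and the term $\mu^2/2$.

Suppose now that $\mu>0$ and that $f$ vanishes on a set of volume $b>0$, as the
indicator of a rare event does. If the final estimate is to have root mean squared
error at most $\kappa/\sqrt K$ on $\cf_0$, for some $\kappa\ge1$, then
\eqref{eq:lawlow} gives
\begin{align}\label{eq:sqrtlaw}
\sum_{k=1}^Kv_k(f)\ge\mu^2\Bigl(\frac{b\sqrt K}{12\kappa}-\frac12\Bigr).
\end{align}
No power law with $y>1/2$ is compatible with~\eqref{eq:sqrtlaw}. In the other
direction, taking $\lambda$ of order $K^{-1/2}$ in~\eqref{eq:lawup} protects any
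sampler while preserving every bound $V_K=O(K^{1-y})$ with $y\le1/2$ that it had.

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Let $\rho=1/(24\lambda K)$, $A=\{f\le\lambda\mu\}$ and $M=\lfloor|A|/(3\rho)\rfloor$. Let
$D$ be the expected number of visits to $A$ in $K$ steps under $f$. We claim that
$D\ge M/2$. If not, then $M\ge1$. Split $A$ into $M$ parts of equal volume. One of them is
missed with probability at least $1/2$. Raising $f$ to $1$ on that part increases the
integral by some $a\ge3\rho(1-\lambda)$. When the part is missed, the estimator takes the
same value for both integrands, and its two squared errors sum to at least $a^2/2$.
Hence $2\rho^2\ge a^2/4\ge(9/4)(23/24)^2\rho^2$, which is false.
Therefore $D\ge4\lambda K|A|-1/2$. Equation~\eqref{eq:low} gives
$V_K(f)\ge\mu^2D-2\mu^2\lambda K|A|$, and~\eqref{eq:lawlow} follows.

For the converse, let $g$ be the current density of the given sampler. We draw from
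$$
q=\frac{\max(g,\lambda/2)}{1+t},\quad\text{where}\quad t=\int(\lambda/2-g)_+\le\frac12.
$$
This is a mixture in which $g$ has weight $1/(1+t)$. We pass the point to the given
sampler only when it came from $g$. The successive densities of that sampler keep their
original distribution, and each is used a geometric number of times with conditional
mean $1+t\le3/2$.

Where $g<\lambda/2$ and $f>\lambda\mu$, we have $(f-\mu g)^2/g\ge\mu^2\lambda/2$.
Therefore $t\mu^2\le\sigma^2(f,g)+\Psi_f(\lambda)/2$, and~\eqref{eq:mix} gives
$\sigma^2(f,q)\le(5/2)\sigma^2(f,g)+\Psi_f(\lambda)/2$. So $K$ steps of this process have
$$
V'\equiv\e\Bigl(\sum_{k=1}^K(\hat\mu_k-\mu)^2\Bigr)\le\frac{15}4V_K(f)+\frac K2\Psi_f(\lambda).
$$

We add one more rule. As soon as $\sum_{j\le k}\hat\mu_j^2>4K$, use $q=1$ for all remaining
steps. By the triangle inequality a switch requires
$\sum_{j\le k}(\hat\mu_j-\mu)^2>K$, so it has probability at most $V'/K$. Each step after
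it has variance at most $1/4$. Thus $\widetilde V_K\le5V'/4$, which gives the first bound
in~\eqref{eq:lawup}. Up to the switch $\hat\mu_k\le3/\lambda$, and after it
$\hat\mu_k\le1$. Hence $\sum_{k\le K}\hat\mu_k^2\le4K+9/\lambda^2+K$ always, which gives
the second.
\end{proof}

\cite{owen:zhou:2019} regard a pooled variance of order $K^{-2}$ as too much to expect.
For $f$ as in~\eqref{eq:sqrtlaw} it is a lower limit for methods that keep the Monte
Carlo rate, even when early steps are discarded. Let $\omega_k\ge0$ be fixed weights with
$\sum_k\omega_k^2v_k\le\kappa^2/K$ on $\cf_0$. Split the zero set of $f$ into $M=2K$ equal
parts and let $f_i=1$ on the $i$'th. Equation~\eqref{eq:one} gives
$\sum_k\omega_k^2/\delta_k\le8(\kappa^2+1)/b^2$. Then by~\eqref{eq:low} and Cauchy--Schwarz,
$$
\var_f(\hat\mu)\ge\mu^2\sum_k\omega_k^2\delta_k
\ge\frac{\mu^2(\sum_k\omega_k^2)^2}{\sum_k\omega_k^2/\delta_k}
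\ge\frac{\mu^2b^2}{8(\kappa^2+1)K^2}.
$$

\section{Conclusions}\label{sec:conc}

Both assumptions behind the square root rule have exact counterparts when the integrand
may vanish. The interval $0<y<1$ is the set of minimax exponents over H\"older classes.
The value $y=1/2$ is the best that a sampler can have on such an integrand while keeping
the Monte Carlo rate on all bounded ones, and a single such sampler attains it for every
$s\ge d$.

These results concern the estimates~\eqref{eq:hatmu}. Control variates, stratification and
the retrospective reweighting of \cite{corn:etal:2012} produce different estimates, whose
variances we have not bounded. We have also counted only function evaluations, and for
$s>1$ the envelope may be expensive to compute. The sharp constants in
Theorems~\ref{thm:local} and~\ref{thm:law} remain open.

\end{document}
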